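# How Much Should a Primary User Emulation Attacker Forget? Tight Regret Bounds for Discounted Thompson Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A primary user emulation attacker (PEA) never sees the reward of the channel it attacks. In the $\gamma$-discounted Thompson sampling ($\gamma$-DTS) strategy of Sheng and Wang, it observes $\lambda$ of the other $K-1$ channels at random and discounts old observations. We ask which discount is best, and whether it is $\gamma=1$ when the network does not change. We consider one PEA, $T$ slots, and independent Bernoulli rewards whose means are fixed in advance and have total variation at most $V$. With $q=\lambda/(K-1)$ and $W=\min\{T,1/(1-\gamma)\}$, we bound the dynamic regret by $\min\{T,(1+V)W+T/\sqrt{qW}\}$ up to logarithmic factors. This is tight up to logarithmic factors when $V\ge1$, and up to a further factor $K^\delta$, for any $\delta>0$, when $V<1$ and $W\le K/q$. Hence $\gamma$-DTS, tuned to $T$ and $V$, is nearly minimax optimal for $V\ge1$. It is not so in stationary networks. At $T\approx K/q$, up to factors $K^{o(1)}$, the worst-case regret is $K/q$ without discounting and $K^{2/3}/q$ with the best constant discount, whereas the minimax regret is $K^{1/2}/q$. A memory that grows with time attains the minimax order, up to logarithmic factors, for all known $T$ and $V\ge0$.**

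***Index Terms*—Cognitive radio, discounting, dynamic regret, PU emulation attack, Thompson sampling.**

## I. Introduction

In a cognitive radio (CR) network, secondary users (SUs) transmit on channels that the primary users (PUs) leave idle. A PU emulation attacker (PEA) forges a PU signal to keep the SUs away from a channel. The forged signal also hides whether any SU wanted that channel, so the PEA can learn only from channels that it does not attack. Knowing how fast it learns tells a network designer how much damage to expect.

Several strategies have been analyzed under this feedback. In [2], an exponential weighting attacker observes $\lambda$ random channels per slot. Its regret against the best fixed channel is $O(\sqrt{TK\log K/\lambda})$ for every reward sequence. The case $\lambda=K-1$ is the loopless clique of [3], for which a Bayesian bound on Thompson sampling (TS) is given in [4]. In [1], Sheng and Wang propose $\gamma$-discounted TS ($\gamma$-DTS) and state the stationary regret bound $\sqrt{2(K-1)T\log K/\lambda}$. Their information-ratio argument averages over a prior and needs the exact posterior, that is, $\gamma=1$. They leave the non-stationary regret open.

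Prior-free bounds for TS with side observations [5], [6] assume that the played arm is observed. For $\lambda=K-1$ and $\gamma=1$, exchanging successes and failures turns the PEA into the multiple-play TS of [7], which is asymptotically optimal on a fixed instance. Discounted bandit algorithms are studied in [8]–[11], and variation budgets in [12], again with the played arm observed.

However, discounting has a second role for a PEA. A channel that looks good by luck is attacked, so it is not observed, so it continues to look good. Forgetting erodes this false belief. It may therefore be useful even when nothing changes.

In this paper, we determine the resulting tradeoff for a single PEA and independent Bernoulli rewards with means fixed in advance. Let $q=\lambda/(K-1)$, let $W=\min\{T,1/(1-\gamma)\}$, and let $V$ bound the total variation of the means. Our contributions are as follows.

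- We bound the dynamic regret of $\gamma$-DTS by $(1+V)W+T/\sqrt{qW}$ up to logarithmic factors, for all parameters. This answers the open question of [1] in the Bernoulli model.
- We show that this bound, capped at $T$, is tight for every $\gamma$ when $V\ge1$. For $V<1$ it is tight up to a further factor $K^\delta$ when $W\le K/q$.
- We show that, in stationary networks with $1\le qT\le K^{3/2}$, the best constant discount has worst-case regret $T^{2/3}q^{-1/3}$ up to factors $K^{o(1)}$. Thus no choice of $\gamma$ makes the bound of [1] valid for every network.
- We give a time-varying discount that is minimax optimal up to logarithmic factors for all known $T$ and $V\ge0$.

The proofs borrow the waiting-time argument of [13], applied here to an overrated arm instead of an underrated one, and a peeling argument in the spirit of [8]. That a rare early run of rewards can mislead a bandit algorithm for a long time is the theme of [14].

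Section II gives the model and Section III the strategies. Section IV states the bounds, Section V compares them, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System model

There are $K\ge2$ channels, $T\ge2$ slots and one PEA. The reward $r_t(k)$ is $1$ if channel $k$ is idle and sensed by an SU in slot $t$, and $0$ otherwise. The rewards are independent Bernoulli variables with unknown, deterministic means $\mu_t(k)\in[0,1]$.

In slot $t$ the PEA attacks a channel $I_t$ and observes the rewards of a set $\mathcal J_t$ of $\lambda$ other channels, where $1\le\lambda\le K-1$. We write $O_t(k)=\mathbf 1[k\in\mathcal J_t]$ and $q=\lambda/(K-1)$.

### B. Problem formulation

The variation of the network and the dynamic regret are

$$\sum_{t<T}\max_k|\mu_{t+1}(k)-\mu_t(k)|,\qquad \sum_{t=1}^T\mathbb E\big[\max_k\mu_t(k)-\mu_t(I_t)\big].$$

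We seek the largest regret over networks with variation at most $V$, and we may assume $V\le T-1$. The stationary case is $V=0$. There, the expected regret against the best channel in hindsight, which is used in [1], is at least the regret above.

Throughout, $\ell=\lceil A\log(KT)\rceil$, where $A$ is a sufficiently large absolute constant. The positive constants $c,C$ are absolute unless they carry a subscript.

## III. Online Attacking Strategy

**Algorithm 1** Discounted TS with discounts $\gamma_t\in(0,1]$

Initialize $S_k(1)=F_k(1)=0$ for all $k$. In slot $t=1,\dots,T$:

1. Draw $\theta_k(t)\sim\mathrm{Beta}(1+S_k(t),1+F_k(t))$ independently.
2. Attack $I_t=\arg\max_k\theta_k(t)$.
3. Observe a uniformly random set $\mathcal J_t$ of $\lambda$ channels other than $I_t$.
4. For all $k$, set $S_k(t+1)=\gamma_tS_k(t)+O_t(k)r_t(k)$ and $F_k(t+1)=\gamma_tF_k(t)+O_t(k)(1-r_t(k))$.

We write $m_k=S_k+F_k$ for the discounted number of observations.

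### A. Constant discount

With $\gamma_t=\gamma$, this is the $\gamma$-DTS of [1] with its uniform prior. We call $W=\min\{T,1/(1-\gamma)\}$ its *memory*, and denote by $R_\gamma(V)$ its largest regret over networks with variation at most $V$.

### B. Ramped discount

For a parameter $W\in[2,T]$, we define the *ramped* discount by

$$\frac1{1-\gamma_t}=\min\Big\{W,\ \max\Big\{2,\frac t{8\ell^2}\Big\}\Big\}.\tag{1}$$

It forgets quickly at first, when a few lucky observations are most misleading.

## IV. Performance Analysis

### A. Upper bounds

The probability of observing a channel can be exponentially small, and nothing in Algorithm 1 forces exploration. Nevertheless, the strategy recovers from any history within $O(\ell^2)$ memory lengths.

**Proposition 1.** *Let $W\ge1$ and $B=\lceil W/10\rceil$. Let $\mathcal A$ be an interval of at most $B$ slots, and let $\mathcal B\subseteq[1,T]$ consist of $\mathcal A$ and the $\lceil2W\ell^2\rceil$ slots before it. Suppose that $W/4\le1/(1-\gamma_s)\le W$ on $\mathcal B$, and let $D$ be the variation within $\mathcal B$. Then the expected regret in $\mathcal A$ is at most $CB\big(D+\ell^8/\sqrt{qW}\big)$.*

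**Theorem 1.** *(a) For every $\gamma\in(0,1]$ and $V\ge0$,*
$$R_\gamma(V)\le C\ell^2(1+V)W+C\ell^8\,T/\sqrt{qW}.$$
*(b) With the ramped discount (1), the regret on every network with variation at most $V$ is at most*
$$C\ell^2VW+C\ell^9\,T/\sqrt{qW}.$$

Both are proved in Appendix B.

### B. Lower bounds

The three terms in Theorem 1(a) have separate causes. The following lemmas hold for every $\gamma\in(0,1]$. The first says that a short memory makes the samples noisy.

**Lemma 1.** $R_\gamma(0)\ge c\,\ell^{-30}\,T/\sqrt{1+qW}$.

The second says that a long memory delays the response to a change.

**Lemma 2.** *If $V\ge1$, then $R_\gamma(V)\ge c\,\ell^{-31}\min\{T,VW\}$.*

The third says that a long memory is harmful even without a change, because a channel with a lucky start captures the attacker.

**Lemma 3.** *For every $\delta>0$, $R_\gamma(0)\ge c_\delta\,\ell^{-31}K^{-\delta}\min\{W,K/q\}$.*

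The proofs are in Appendices C and D. Combining the lemmas with Theorem 1(a) and the trivial bound $T$ gives the main result.

**Theorem 2.** *Let $\Psi=\min\{T,(1+V)W+T/\sqrt{qW}\}$. For all parameters, $R_\gamma(V)\le C\ell^8\Psi$. Moreover:*

- *if $V\ge1$, then $R_\gamma(V)\ge c\,\ell^{-31}\Psi$;*
- *if $V<1$ and $W\le K/q$, then $R_\gamma(V)\ge c_\delta K^{-\delta}\ell^{-31}\Psi$ for every $\delta>0$.*

The network in the proof of Lemma 2 changes at most $V$ times. The first case therefore also describes piecewise stationary networks with at most $V\ge1$ change points.

### C. The best discount

**Corollary 1.** *Let $\Psi^*=\min\{T,((1+V)T^2/q)^{1/3}\}$. Then $\inf_\gamma R_\gamma(V)\le C\ell^8\Psi^*$. This infimum is at least $c\,\ell^{-31}\Psi^*$ if $V\ge1$. It is at least $c_\delta K^{-\delta}\ell^{-31}\Psi^*$ if $V<1$ and $qT\le K^{3/2}$.*

*Proof:* At $W^\circ=(T/(1+V))^{2/3}q^{-1/3}\ge1$, both $(1+V)W$ and $T/\sqrt{qW}$ equal $((1+V)T^2/q)^{1/3}$. For any other $W$, one of them is larger. If $W^\circ>T$, then $\Psi^*=T$ and the upper bound is trivial. Otherwise take $W=\max\{2,W^\circ\}$.

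The lower bounds follow from Theorem 2 unless $V<1$ and $W>K/q$. In that case use Lemma 3 and $K/q\ge(T^2/q)^{1/3}$. ■

The benchmark for all strategies follows from the standard construction of [12], [16], which we adapt in Appendix E.

**Proposition 2.** *Every attacker that observes $\lambda$ channels per slot, chosen by any rule, has regret at least $c\min\{T,\sqrt{T/q}+(VT^2/q)^{1/3}\}$ on some network with variation at most $V$.*

Substitution in Theorem 1(b) now gives the following.

**Corollary 2.** *For every $V\ge0$, the ramped discount with $W=\min\{T,\max\{2,(T/V)^{2/3}q^{-1/3}\}\}$, read as $W=T$ when $V=0$, attains the bound of Proposition 2 within a factor $C\ell^9$.*

## V. Performance Comparison

For $V\ge1$, Corollary 1 and Proposition 2 show that a tuned constant discount is already minimax optimal up to logarithmic factors. Stationary networks behave differently, as Table I shows.

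**TABLE I.** Worst-case regret for $V=0$ and $T=\lfloor K/q\rfloor$, up to factors $K^{o(1)}$

| Strategy | General $\lambda$ | $\lambda=1$ | $\lambda=K-1$ |
|---|---|---|---|
| No discount | $K/q$ | $K^2$ | $K$ |
| Best constant discount | $K^{2/3}/q$ | $K^{5/3}$ | $K^{2/3}$ |
| Ramped discount | $K^{1/2}/q$ | $K^{3/2}$ | $K^{1/2}$ |
| Best possible attacker | $K^{1/2}/q$ | $K^{3/2}$ | $K^{1/2}$ |

Discarding valid data thus improves the worst case by a power of $K$. At this horizon, the bound stated in [1] is at most $\sqrt{2K\log K}/q$. For large $K$, every constant discount exceeds it on some stationary network. This does not contradict its Bayesian reading at $\gamma=1$, which concerns an average over networks.

## VI. Conclusions and Future Work

A PEA needs to forget both to follow the network and to escape beliefs that its own attacks prevent it from testing. For $W\le K/q$, the second need costs $\gamma$-DTS about as much as one extra abrupt change. A ramped discount removes this cost.

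We have not matched the bounds for constant discounts when $V<1$ and $W>K/q$. The logarithmic exponents are not optimized, so the results describe orders of growth rather than small networks. Markov channels, SUs that react to the attack, multiple attackers and tuning without knowledge of $V$ are outside this analysis.

## Appendix A: Facts and Preparatory Lemmas

For $S,F\ge0$, $m=S+F$ and $y\in(0,1)$, define

$$\Phi_y(S,F)=\sup_{y\le x<1}\Big\{S\log\frac xy+F\log\frac{1-x}{1-y}\Big\}=\sup_{\beta\ge0}\big\{\beta S-m\log(1-y+ye^\beta)\big\}.$$

This function is subadditive and homogeneous of degree one. It equals $m\,d(S/m\|y)$ if $S>my$ and $0$ otherwise, where $d$ is the Bernoulli relative entropy. The Pinsker and $\chi^2$ inequalities give

$$\frac{2(S-my)_+^2}{m}\le\Phi_y(S,F)\le\frac{(S-my)_+^2}{my(1-y)}.\tag{2}$$

**Fact 1.** *Let $Y_s\in\{0,1\}$ be adapted, with conditional means $\pi_s$. For $\eta\in(0,1]$ and $\xi>0$, with probability at least $1-2e^{-\xi}$, for all $t$,*
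$$(1-\eta)\sum_{s\le t}\pi_s-\frac\xi\eta\le\sum_{s\le t}Y_s\le(1+\eta)\sum_{s\le t}\pi_s+\frac\xi\eta.$$

This is Ville's inequality for the supermartingales $\exp\sum_s(aY_s-(e^a-1)\pi_s)$ with $a=\pm\eta$.

Given $I_s\ne k$, channel $k$ is observed with probability $q$. Taking $\eta=1/2$ and $\xi=\ell$, we see that the following event $\mathcal C$ has probability at least $1-2KTe^{-\ell}$. *For every channel and every interval in which that channel is unattacked in $U$ slots, it is observed between $qU/2-2\ell$ and $2qU+2\ell$ times.*

**Fact 2.** *Let $\theta\sim\mathrm{Beta}(a,b)$.*

1. *$\mathbb P(|\theta-a/(a+b)|\ge h)\le2e^{-2(a+b+1)h^2}$, by [15].*
2. *$\theta$ is stochastically increasing in $a$ and decreasing in $b$.*
3. *For integers $a,b\ge1$, $\mathbb P(\theta>1-x)=\mathbb P(\mathrm{Bin}(a+b-1,x)\ge b)$.*

**Lemma 4.** *Let $1/T\le y<1$, and suppose that $\mu_s(k)\le y$ for $t_0\le s<t_1\le T$. Let $S^\circ(t),F^\circ(t)$ be the contributions of slots $t_0,\dots,t-1$ to $S_k(t),F_k(t)$, and let $\rho_t=\gamma_t\cdots\gamma_{t_1-1}$. Given the history before $t_0$, with probability at least $1-e^{-\xi}$,*
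$$\rho_t\,\Phi_y(S^\circ(t),F^\circ(t))\le2\xi+2\log\ell+1\quad\text{for all }t\in[t_0,t_1].$$
*If instead $1-\mu_s(k)\le y$, the same holds with successes and failures exchanged.*

*Proof:* The left side equals $\sup_{\beta\ge0}g_t(\beta)$, where
$$g_t(\beta)=\sum_{t_0\le s<t}\rho_{s+1}O_s(k)\big(\beta r_s(k)-\log(1-y+ye^\beta)\big).$$
Since $\mu_s(k)\le y$ and $\rho_{s+1}\le1$, Jensen's inequality shows that $e^{g_t(\beta)}$ is a supermartingale.

Take the grid $\beta_i=2^i/T$, $0\le i\le\lceil\log_2(T\ell)\rceil$, which has at most $\ell$ points. By Ville's inequality, with probability at least $1-e^{-\xi}$ we have $g_t(\beta_i)\le\xi+\log\ell$ for all $i$ and $t$.

Each $g_t$ is concave with $g_t(0)=0$. Hence $g_t\le2(\xi+\log\ell)$ on each interval $[\beta_i,2\beta_i]$. Below the grid, $g_t(\beta)\le\beta T\le1$. Above it, $g_t'(\beta)\le Te^{-\beta}/y\le T^2e^{-\beta}$, so $g_t$ increases by at most $T^2e^{-\ell}\le1$. ■

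**Lemma 5.** *If $\theta\sim\mathrm{Beta}(1+S,1+F)$, $m=S+F$ and $y\in(0,1)$, then*
$$\mathbb P(\theta\le y)\ge c\,e^{-3\Phi_y(S,F)}\min\{1,(m+1)y\}^2.$$

*Proof:* Put $a=S+1$, $b=F+1$ and $M=a+b$. Write $\theta=G_a/(G_a+G_b)$ with independent Gamma variables of shapes $a$ and $b$.

For $\rho>0$ and an interval $J$, a change of variables gives
$$\mathbb P(G_a\in\rho J)=\rho^a\,\mathbb E[e^{(1-\rho)G_a};\,G_a\in J].$$
Let $J$ be either $[a-\sqrt a/4,a]$ or $[a,a+\sqrt a/4]$. By continuity and the central limit theorem, $\mathbb P(G_a\in J)\ge c$ uniformly in $a\ge1$.

Let $\psi(\rho)=\rho-1-\log\rho$. Since $\psi(\rho)\ge\frac14\min\{|\rho-1|,(\rho-1)^2\}$, we have $|\rho-1|\sqrt a/4\le a\psi(\rho)+1$. Therefore both $\mathbb P(G_a\le\rho a)$ and $\mathbb P(G_a\ge\rho a)$ are at least $ce^{-2a\psi(\rho)}$.

The events $G_a\le My$ and $G_b\ge M(1-y)$ together imply $\theta\le y$. Also
$$a\psi(My/a)+b\psi(M(1-y)/b)=M\,d(a/M\|y).$$
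Using monotonicity in $y$ when $y>a/M$, we obtain $\mathbb P(\theta\le y)\ge ce^{-2\Phi_y(a,b)}$.

Write $\Phi=\Phi_y(S,F)$. The supremum defining $\Phi_y(a,b)$ is attained at $x^*=\max\{y,a/M\}$, so $\Phi_y(a,b)\le\Phi+\log(x^*/y)$. Taking $\beta=1$ in the definition of $\Phi$ gives $S\le\Phi+2my$. Hence
$$x^*/y\le3(1+\Phi)/\min\{1,(m+1)y\}.$$
The claim follows from $(1+\Phi)^2\le Ce^{\Phi}$. ■

## Appendix B

*Proof of **Proposition 1**:* Let $h=\ell^8/\sqrt{qW}$. We may assume $h<1$, since otherwise the claim is trivial. Then $\ell^{16}<qW\le T$ and $B\le W/8$.

Going backwards from $\mathcal A$, cut time into *windows* of $B$ slots. The product of the discounts within a window is at least $1-4B/W\ge1/2$.

Group the windows immediately before $\mathcal A$ into $\ell$ *attempts* of $10\ell+1$ windows each. They fit inside $\mathcal B$. In the last window of an attempt, all data older than that attempt have total weight at most $Te^{-\ell}$.

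Let $\mu(k)$ be the means in the first slot of $\mathcal A$, and label a best channel as $1$. Thus $|\mu_s(k)-\mu(k)|\le D$ on $\mathcal B$.

**Step 1: concentration.** Let $\mathcal E$ be the event that $\mathcal C$ holds and that
$$|\theta_k(s)-\mu(k)|\le D+C\sqrt{\ell/(m_k(s)+1)}\tag{3}$$
for all $k$ and all $s\in\mathcal B$ from the last window of the first attempt onwards.

Apply Lemma 4 with $t_0$ the start of the first attempt, $t_1=s$, $\xi=\ell$ and $y=\mu(k)+D+1/T$. By (2) and the bound on older data,
$$S_k+1\le(\mu(k)+D)m_k+\sqrt{3\ell m_k}+3.$$
This inequality is trivial if $y\ge1$. The same argument applies to $F_k$. Fact 2(1) then gives (3), and a union bound gives $\mathbb P(\mathcal E^c)\le1/(2T)$.

**Step 2: the best channel is seldom underrated.** Work on $\mathcal E$, in a window where (3) applies. Consider the $i$th slot $s$ of this window with $I_s\ne1$. By $\mathcal C$, we have $m_1(s)\ge q(i-1)/4-\ell$, so $qi\le5\ell(m_1(s)+1)$. Hence
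$$\theta_1(s)\ge\mu(1)-D-C\ell/\sqrt{qi}.\tag{4}$$

Call a slot *dim* if $I_s\ne1$ and $\theta_1(s)\le\mu(1)-D-h$. By (4), the window has at most $C\ell^2/(qh^2)=CW\ell^{-14}\le B/2$ dim slots.

**Step 3: a well-observed poor channel stays well observed.** Call $j$ *poor* if $\mu(1)-\mu(j)\ge2(D+h)$. For such a channel put $y=\mu(j)+D+h$. Then $h\le y\le\mu(1)-D-h$. In particular, if $\theta_j(s)\le y$ and $j$ is attacked, the slot is dim.

Let $n_0=qW\ell^{-13}$, and call $j$ *settled* in a window if $m_j\ge n_0/2$ at its start. Suppose that $\mathcal E$ holds and that $j$ is settled in a window where (3) applies. Then $m_j\ge n_0/4$ throughout the window, and (3) gives
$$\theta_j\le\mu(j)+D+C\ell^7/\sqrt{qW}\le y.$$
By Step 2, $j$ is unattacked in at least $B/2$ slots. It is therefore observed at least $qB/4-2\ell\ge n_0$ times, and is settled in the next window.

**Step 4: every poor channel becomes settled.** Fix a poor channel $j$. Call an attempt *successful* if its last window contains at least $n_0$ observations of $j$ or more than $B/2$ dim slots. We show that, given any earlier history, an attempt succeeds with probability at least $1/2$. This step does not assume $\mathcal E$.

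Call a slot of the last window *regular* if $\Phi_y(S_j,F_j)\le4\log\ell+11$ at its start. Apply Lemma 4 to the attempt with $\xi=2$, noting that $\rho_s\ge1/2$ in the last window and $y\ge h\ge1/T$. By subadditivity, older data add at most $Te^{-\ell}\log(1/y)\le1$ to $\Phi_y$. So all slots of the last window are regular with probability at least $3/4$.

Consider a regular slot preceded by exactly $i$ observations of $j$ in this window. Then $m_j\ge i/2$. By Lemma 5, given the past,
$$\mathbb P(\theta_j\le y)\ge u_i:=c\,\ell^{-12}\min\{1,(i+1)h\}^2.$$
Let $E$ be the event $\theta_1>\mu(1)-D-h$. It is conditionally independent of $\theta_j$. The events $E\cap\{\theta_j\le y\}$ and $E^c\cap\{I_s=1\}$ are disjoint, and each implies $I_s\ne j$. Thus, given the past,
$$\mathbb P(\text{not dim})=\mathbb P(E)+\mathbb P(E^c,I_s=1)\le\frac{\mathbb P(I_s\ne j)}{u_i}=\frac{\mathbb P(O_s(j)=1)}{qu_i}.$$

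At most one slot with this value of $i$ yields an observation of $j$. Hence the expected number of regular, non-dim slots with $i<n_0$ is at most
$$\sum_{i<n_0}\frac1{qu_i}\le\frac{C\ell^{12}(n_0+h^{-2})}q\le\frac{CW}\ell\le\frac B8.$$
By Markov's inequality, this number is below $B/2$ with probability at least $3/4$. If this happens and all slots are regular, the attempt succeeds. This proves the claim.

It follows that, except with probability $K2^{-\ell}\le1/(2T)$, every poor channel has a successful attempt. On $\mathcal E$, Step 2 excludes success through dim slots. The channel is therefore settled after that attempt, and by Step 3 it remains settled through $\mathcal A$.

**Step 5: the regret.** Suppose that these events hold and that $j$ is attacked in a slot of $\mathcal A$. The regret of the slot is at most $\mu(1)-\mu(j)+2D$. If $j$ is not poor, this is at most $4D+2h$.

If $j$ is poor, then $\theta_1\le\theta_j\le\mu(j)+D+h$. By (4), the regret is at most $4D+h+C\ell/\sqrt{qi}$, where this is the $i$th slot of $\mathcal A$ in which channel $1$ is unattacked.

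The total is at most $B(4D+2h)+C\ell\sqrt{B/q}\le CB(D+h)$. The exceptional events add at most $B/T\le Bh$. ■

*Proof of **Theorem 1**:* (a) If $W=T$, the claim is trivial. Otherwise, bound the regret of the first $\lceil2W\ell^2\rceil$ slots by their number. Cut the remaining slots into intervals of at most $B$ slots and apply Proposition 1. Each transition of the means contributes to $D$ for at most $C\ell^2$ intervals. Summing gives the claim.

(b) Let $N\ge32\ell^2$ be a power of two, and put $W_N=\min\{W,N/(4\ell^2)\}$. On $[N/2,2N)$ we have $W_N/4\le1/(1-\gamma_s)\le W_N$. Also $2W_N\ell^2\le N/2$. Proposition 1 therefore bounds the regret in $[N,2N)\cap[1,T]$ by
$$C\ell^2WV_N+C\ell^8N/\sqrt{qW}+C\ell^9\sqrt{N/q},$$
where $V_N$ is the variation in $[N/2,2N)\cap[1,T]$. Sum over $N\le T$, using $\sum_NV_N\le2V$ and $\sqrt{T/q}\le T/\sqrt{qW}$. The fewer than $64\ell^2$ initial slots are absorbed in the bound. ■

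## Appendix C

*Proof of **Lemma 1**:* Let $h=1/(4\sqrt{1+qW})$. Give channel $1$ the mean $1/2+h$ and all others the mean $1/2$. Fix a slot $t$.

We have $\mathbb Em_1(t)\le qW$. By Markov's inequality and Lemma 4 with $t_0=1$, $t_1=t$ and $\xi=2$, the following hold together with probability at least $3/4-2e^{-2}>0.4$:
$$m_1\le4qW,\qquad\Phi_{1/2+h}(S_1,F_1)\le2\log\ell+5,\qquad\Phi_{1/2}(F_2,S_2)\le2\log\ell+5.$$
On this event, (2) gives
$$\Phi_{1/2}(S_1,F_1)\le4\Phi_{1/2+h}(S_1,F_1)+8m_1h^2\le8\log\ell+22.$$
By Lemma 5 and conditional independence, $\theta_1\le1/2\le\theta_2$ has conditional probability at least $c\,\ell^{-24}\ell^{-6}$. The slot then has regret $h$. Sum over $t$. ■

*Proof of **Lemma 2**:* If $qW\le\ell^2$, use Lemma 1. Otherwise let $Q=\lfloor W/2\rfloor$, so that $\gamma^Q\ge1/2$ and $qQ\ge\ell^2/3$.

Give channel $1$ the mean $1/2$ and channels $3,\dots,K$ the mean $0$. Channel $2$ runs through
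$$n=\min\{\lfloor(V+1)/2\rfloor,\lfloor T/Q\rfloor\}\ge\min\{V/4,T/W\}$$
cycles of $Q$ slots. Its mean is $1$ in the last $\lfloor Q/200\rfloor$ slots of a cycle (the *up* slots) and $0$ in the others (the *down* slots). After the last cycle it stays at $1$. The variation is $2n-1\le V$.

Fix a cycle. If, with probability at least $1/2$, channel $2$ is attacked in at least $Q/4$ down slots, then the cycle has expected regret at least $Q/16$.

Otherwise, with probability at least $1/2$, it is unattacked in at least $Q/2$ down slots. If $\mathcal C$ also holds, then $F_2\ge qQ/8-\ell$ in all the up slots.

On $\mathcal C$, each cycle contributes at most $qQ/100+2\ell$ successes. The weights of the current and earlier cycles sum to at most $1+\min\{T/Q,1/(1-\gamma^Q)\}\le5$. Hence $S_2\le qQ/20+10\ell\le F_2$, and $\theta_2\le1/2$ has conditional probability at least $1/2$.

By Lemma 4, in each up slot $\Phi_{1/2}(F_1,S_1)\le2\log\ell+5$ except with probability $e^{-2}$. This bound and $S_2\le F_2$ therefore hold together with probability at least $1/4$. Lemma 5 gives $\mathbb P(\theta_2\le1/2\le\theta_1)\ge c\,\ell^{-6}$, and such a slot has regret at least $1/2$.

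In both cases the cycle costs at least $c\,\ell^{-6}Q$. Multiply by $n$. ■

## Appendix D

*Proof of **Lemma 3**:* Put
$$\eta=\min\{1/100,\delta/52\},\quad\varepsilon=\eta^2,\quad L=\log K,\quad H=L/\varepsilon,\quad T'=\lfloor\min\{\varepsilon W,K/q\}\rfloor.$$

Lemma 1 gives a lower bound of order $\ell^{-30}\min\{T,1/q\}$. This suffices if $K$ is bounded in terms of $\eta$, so assume that $K$ is large. If $T'<4H/q$, then $qW\le C_\eta L$ and Lemma 1 again suffices. So assume also that $T'\ge4H/q$. Limits below are for $K\to\infty$, uniformly in the other parameters.

Give channel $1$ the mean $1-(1-\eta)\varepsilon$ and all others the mean $1-\varepsilon$. We consider only slots $t\le T'$, in which every observation has weight at least $\gamma^{T'}\ge1-\varepsilon$.

Generate the successive observations of each channel in advance as an independent *tape*. Let $f_k(n)$ be the number of failures among the first $n$ entries of tape $k$.

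Fix $j\ge2$ and $n^*=\lceil(1+50\eta)H\rceil$. Condition on $f_j(n^*)=0$, an event of probability $(1-\varepsilon)^{n^*}\ge K^{-1-52\eta}$. We show that channel $j$ is then attacked at least $T'/4$ times in expectation.

**Step 1: the other tapes.** Suppose that channel $k$ has been observed $n$ times. By Fact 2(2), $\theta_k$ is stochastically below $\mathrm{Beta}(1+n-f',1+f')$, where $f'=\lfloor(1-\varepsilon)f_k(n)\rfloor$. Fact 2(3) and Chernoff's bound give, for $z>1$,
$$\mathbb P(\theta_k>1-x\mid\text{past})\le Z_{k,n}(x,z):=z^{-(1-\varepsilon)f_k(n)}e^{(n+1)x(z-1)}.$$
Each failure probability is at least $(1-\eta)\varepsilon$, and $1-z^{-(1-\varepsilon)}\ge(1-\varepsilon)(1-1/z)$. Hence, for $k\ne j$ and $x(z-1)\le1$,
$$\mathbb EZ_{k,n}(x,z)\le\exp\big\{1-n(z-1)\big[(1-\eta)(1-\varepsilon)\varepsilon/z-x\big]\big\}.$$
This is at most $e^{1-n\varepsilon(1-4\eta)}$ for $(x,z)=(\varepsilon^2,1/\eta)$. It is at most $e^{1-n\varepsilon^2/2}$ for $(x,z)=((1-3\eta)\varepsilon,1+\eta)$.

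Since $(1+6\eta)(1-4\eta)\ge1+\eta$, Markov's inequality shows that, with probability $1-o(1)$,
$$\sum_{k\ne j}\ \sum_{n\ge(1+6\eta)H}Z_{k,n}(\varepsilon^2,1/\eta)\le K^{-\eta/2},\tag{5}$$
$$\sum_{k\ne j}\ \sum_{n\ge L^2}Z_{k,n}((1-3\eta)\varepsilon,1+\eta)\le K^{-2}.\tag{6}$$

A tape starts with $\lfloor(1-\eta)H\rfloor$ successes with probability at least $K^{-1+\eta/2}$. So, with probability $1-o(1)$, at least $L^2$ tapes other than $j$ do so. Fix tapes with these three properties.

**Step 2: the observation counts.** Let $p_k(t)$ be the conditional probability of attacking $k$ in slot $t$. Let $n_k(t)$ be the undiscounted number of observations of $k$ before $t$, and put $\Lambda_k(t)=q\sum_{s<t}(1-p_k(s))$. By Fact 1 with $\xi=2L$, with probability at least $1-2/K$,
$$(1-\eta)\Lambda_k(t)-2\eta H\le n_k(t)\le(1+\eta)\Lambda_k(t)+2\eta H\tag{7}$$
for all $k$ and $t$. In the next step we assume (7) only up to the current slot.

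**Step 3: three phases.** Put $\tau=q(t-1)/H$.

*Phase 1: $\tau\le1-4\eta$.* All counts are at most $(1-\eta)H$. So at least $L^2$ channels have seen no failure, and their samples dominate uniform variables. Every sample is stochastically below the maximum of $\lfloor H\rfloor+1$ uniform variables. Thus $p_k\le(H+1)/L^2\le\eta$ for every $k$. After this phase, $\Lambda_k\ge(1-5\eta)H$ and $n_k\ge(1-8\eta)H$ for every $k$.

*Phase 2: $1-4\eta<\tau\le1+44\eta$.* All counts are at most $(1+48\eta)H<n^*$. Hence $F_j=0$ and $S_j\ge(1-\varepsilon)(1-8\eta)H$. For $k\ne j$, comparison with $\mathrm{Beta}(n_k+1,1)$ gives
$$p_k\le\mathbb P(\theta_k>\theta_j)\le\frac{n_k+1}{n_k+S_j+2}\le\frac23.$$
So $\Lambda_k$ gains at least $16\eta H-1$ in this phase. Afterwards, $\Lambda_k\ge(1+10\eta)H$ and $n_k\ge(1+6\eta)H$ for all $k\ne j$.

*Phase 3: $\tau>1+44\eta$, as long as $n_j\le n^*$.* Here $F_j=0$ and $S_j\ge H/2$. Comparing all samples with $1-\varepsilon^2$ and using (5), we get
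$$1-p_j\le K^{-\eta/2}+(1-\varepsilon^2)^{S_j+1}\le2K^{-\varepsilon/2}.\tag{8}$$
Thus $p_k\le2/3$ for $k\ne j$ in all three phases. Once $q(t-1)\ge4L^2$, (7) gives $n_k\ge L^2$ for all $k\ne j$. If also $n_j=n^*$, comparison with $1-(1-3\eta)\varepsilon$ and (6) give
$$1-p_j\le K^{-2}+e^{-(1-3\eta)\varepsilon(1-\varepsilon)n^*}\le2K^{-1-\eta}.\tag{9}$$

**Step 4: capture.** To exceed $n^*$ observations, channel $j$ must be observed in a slot with $n_j=n^*$. Under (7), such a slot lies in Phase 3. By (8), (9) and $qT'\le K$, the probability that this happens by slot $T'$, with (7) valid up to that slot, is at most
$$(4L^2+1)\,2K^{-\varepsilon/2}+2qT'K^{-1-\eta}=o(1).$$

So, with conditional probability $1-o(1)$, (7) holds and $n_j(T'+1)\le n^*$. Then $\Lambda_j(T'+1)\le2H$, and
$$\sum_{t\le T'}p_j(t)\ge T'-2H/q\ge T'/2.$$
This proves the claim about channel $j$.

Each attack on a channel $j\ge2$ costs $\eta\varepsilon$. Removing the conditioning and summing over $j$, the regret is at least
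$$(K-1)\,\eta\varepsilon\,K^{-1-52\eta}\,T'/4\ge c_\delta K^{-\delta}\min\{W,K/q\}.\qquad■$$

## Appendix E

*Proof of **Proposition 2**:* Fix an integer $B\in[1,T]$ and put $h=\frac16\min\{1,(qB)^{-1/2}\}$. In each of $\lfloor T/B\rfloor$ batches of $B$ slots, an independently and uniformly chosen channel has mean $1/2+h$, and all others have mean $1/2$. Any remaining slots keep the last means.

Condition on the history before a batch. Let $\mathbb E_k$ refer to channel $k$ being chosen for this batch, and $\mathbb E_0$ to all means being $1/2$. Let $X_k$ and $Y_k$ count the attacks on $k$ and the observations of $k$ in the batch. Since $d(1/2\|1/2+h)\le4h^2$, Pinsker's inequality gives
$$\mathbb E_kX_k\le\mathbb E_0X_k+B\sqrt{2h^2\,\mathbb E_0Y_k}.$$
We have $\sum_kX_k=B$ and $\sum_kY_k=\lambda B$. So the average of the right side over $k$ is at most $B/K+B\sqrt{2h^2qB}\le3B/4$. The total regret is therefore at least $hT/8$ for some choice of the best channels.

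Taking $B=T$ gives a stationary network with regret at least $c\min\{T,\sqrt{T/q}\}$. This suffices unless $W^*=(T/V)^{2/3}q^{-1/3}\le T$. In that case take $B=\lceil W^*\rceil\le2W^*$. The variation is at most $hT/B\le V$, and the regret is at least $c\min\{T,(VT^2/q)^{1/3}\}$. ■
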